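# How Far to Look for Greener Grass

Claude

*Autonomous unpublished manuscript*

## A Critical Depth of Foresight on Ornstein–Uhlenbeck Landscapes

**Abstract**

How far ahead must a searcher plan? She holds an incumbent of log-performance $u$ and looks for a better strategy by exact trials, placed freely on an unbounded one-dimensional Ornstein–Uhlenbeck landscape. A depth-$h$ rule solves the problem with $h$ trials left, makes the first of them, and plans again. We determine, as $u\to\infty$, the expected number of trials such rules need to beat the incumbent. The payoff is a function of the best observed value, from a class that includes probability of improvement, expected improvement and the exponential payoff. The best of all policies needs about $1/(2u^2\log u\,\Psi(u))$ trials, where $\Psi$ is the normal tail. For any fixed $\eta\in(0,1)$, every rule of depth at most $(1-\eta)\log_2\log u$ needs asymptotically $3/2$ times as many. In particular, no fixed depth improves on myopia to first order. Every rule of depth between $(1+\eta)\log_2\log u$ and $\log u$ is asymptotically optimal.

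## 1 Introduction

What does a firm gain by planning one more pivot ahead? Cotton (2026) solves search on an exponentiated Ornstein–Uhlenbeck (OU) landscape with two shots and with three, and leaves the $k$-shot program open. His two solutions open the same way. A position below the median is left for fresh ground, and from a position above the median the next move has finite length.

A firm with many trials would use a short-horizon solution by applying it afresh after each one. Lookahead Bayesian optimization is run in the same way. One expects the performance of such a rule to approach the optimum gradually as its horizon grows. We show that, against a strong incumbent on the OU line, it does not. All depths below a critical value need fifty percent more trials than the optimum, and depths slightly above that value lose nothing to first order.

The explanation has three parts. The first is that a trial sees a long way. A peak of height $u$ raises the landscape at distance $d$ by about $ue^{-d}$, so one trial detects peaks out to distance $\log u$ on each side. An optimal policy keeps these windows disjoint and follows up only on very large values. It surveys a length $2\log u$ per trial.

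The second is that a detected peak takes time to climb. Each further trial replaces the number of candidate locations by roughly its square root, so the climb takes about $\log_2\log u$ trials. A shorter plan can collect only peaks close to its first trial, and it cannot afford to look on both sides. It puts almost no value on most of the ground that the trial surveys.

The third is a bookkeeping identity. A shallow planner sees a small advantage in staying at distance $\log u$ from an above-median position, and does not see that half of the new window is already surveyed. A flight to fresh ground therefore starts, with probability one half, two chains of such steps, each of mean length two. There are two steps for every flight, and these three trials survey $4\log u$ where they could have surveyed $6\log u$. The rule replans, so it does climb the peaks it detects. Its whole loss is this overlap.

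The proofs never compute the $h$-trial policy. They show that its first move is almost always of one of two kinds, and then count moves.

## 2 Related work

Search on a random path as a model of trial and error goes back to Callander (2011), whose agents are short-lived. Bardhi and Callander (forthcoming) describe farsighted search with a free choice of location as largely open. Urgun and Yariv (2025) solve a farsighted problem in which search is contiguous. The closest work is Cotton (2026). We take from it the landscape, the convention of a trial at infinity, and the hyperbolic coordinate of Appendix A.

In Bayesian optimization our depth-one rules are probability of improvement (Kushner 1964) and expected improvement (Jones, Schonlau and Welch 1998). Deeper rules are studied by Ginsbourger and Le Riche (2010), Lam, Willcox and Wolpert (2016), and Jiang et al. (2020). Yue and Al Kontar (2020) choose the depth by weighing foresight against model error. Frazier (2018, §4.4) asks whether one-step rules are already close to the multi-step optimum. Cashore, Kumarga and Frazier (2016) examine this numerically for a one-dimensional Markov prior, with feasibility determination as the goal.

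Myopia is known to be costly in other settings. Garnett et al. (2012) construct active-search instances on which a deeper rule beats a shallower one by any factor. Astudillo et al. (2021) show that expected improvement can be arbitrarily poor when costs differ across points. For large domains, Wüthrich, Schölkopf and Krause (2021) bound the value found by myopic rules relative to the global maximum. We know of no earlier result giving the exact efficiency of lookahead, as a function of depth, for a Gaussian-process prior on a continuum.

Several tools are classical. They are the peak asymptotics of Pickands (1969), the time change of Doob (1949), and the square-root recursion of interpolation search (Yao and Yao 1976). Using the planner's value as a potential is standard in receding-horizon control. The shrinking radii in Lemma 11 are borrowed from Ehrenfeucht–Fraïssé games.

## 3 The model: beating a strong incumbent

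Let $X$ be a stationary OU process with mean zero and covariance $e^{-|s-t|}$. A trial may be sent to infinity. Formally there are countably many independent copies of the line, at infinite distance from one another, and the searcher may return to any of them. A trial at an unobserved point $t$ reveals $X_t$ exactly.

The incumbent has known log-performance $u$ and is infinitely far from the searchable ground. The search starts with no data. Let $T$ be the index of the first trial with value at least $u$.

The planner's payoff is a nondecreasing, right-continuous function $g=g_u$ of the best observed value. It vanishes below $u$, and

$$\min\{1,us\}\;\le\; g(u+s)\;\le\;\Gamma(s):=(1+us)e^{s},\qquad s\ge0. \tag{1}$$

Three examples are $\mathbf 1\{x\ge u\}$, $u(x-u)_+$ and $u(e^{x-u}-1)_+$. Up to scale and an additive constant, the last is the revenue $e^X$ of a firm that commits to its best evaluated strategy or keeps the incumbent.

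A *state* $S$ is a finite set of observations, and $S_j$ is the state after $j$ trials. A *plan* is an adaptive policy for a bounded number of trials. Let $V_k(S)$ be the supremum of the expected payoff over plans with $k$ further trials. The *gain* of a location is

$$\Delta(S,t)=\mathbb E\,V_{h-1}\big(S\cup\{(t,X_t)\}\big)-V_{h-1}(S),$$

and its supremum over $t$ is $\Delta(S)=V_h(S)-V_{h-1}(S)$.

A **depth-$h$ rule** is any policy that, until time $T$, chooses $t$ with $\Delta(S,t)\ge\Delta(S)-e^{-u^2}$. Exact maximizers are included. The tolerance guarantees that measurable rules exist (Bertsekas and Shreve 1978).

Write $\phi$ and $\Psi$ for the standard normal density and tail, and put

$$R=\log u,\qquad \psi=\Psi(u),\qquad p=u^2\psi .$$

**Theorem 1 (Farsighted benchmark).** Let $T^*(u)$ be the infimum of $\mathbb E T$ over all policies. Then $T^*(u)\sim 1/(2pR)$ as $u\to\infty$.

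**Theorem 2 (Critical depth).** Fix $\eta\in(0,1)$. As $u\to\infty$, uniformly over payoffs satisfying (1) and over depth-$h$ rules,

$$\frac{\mathbb E T}{T^*(u)}\;\longrightarrow\;\begin{cases}3/2 & \text{if } 1\le h\le(1-\eta)\log_2\log u,\\[2pt] 1 & \text{if } (1+\eta)\log_2\log u\le h\le\log u.\end{cases} \tag{2}$$

Throughout, $u$ is large, $h\le R$, and $\varepsilon\in(0,1/10)$ is fixed. Constants $c,C$ may depend on fixed parameters such as $\eta$ and $\varepsilon$. They do not depend on $u$, $h$, $g$, the state or the rule.

## 4 Every bracket is a barrier

The observations cut the landscape into conditionally independent *brackets*: bounded intervals, rays and untouched lines. On a bracket $(0,\ell)$ with end values $x_1,x_2$, the conditional mean and variance are

$$\mu(t)=\frac{x_1\sinh(\ell-t)+x_2\sinh t}{\sinh\ell},\qquad \sigma^2(t)=\frac{2\sinh t\,\sinh(\ell-t)}{\sinh\ell}.$$

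Rays and lines are limiting cases. The weights in $\mu$ are nonnegative with sum at most one. So if all observations are below a positive level, the next trial is below it with probability at least $1/2$.

The standardized path $Z=(X-\mu)/\sigma$ is a standard OU process in the *clock* $d\tau=dt/\sigma^2$, which runs over all of $\mathbb R$. Clock distances are at least ordinary distances. Define the *barrier* $a=(u-\mu)/\sigma$. Then $X-u=\sigma(Z-a)$, so a trial pays at most $g(u+Z-a)$.

**Lemma 1 (Barrier).** Suppose all observations are below $u$.

(a) Both $\log a$ and $\log\sigma$ are 1-Lipschitz in the clock.

(b) At distances $d_1,d_2$ from the ends, for $i=1,2$,

$$a\;\ge\;u+\tfrac u2e^{-2d_i}-\tfrac32\big(x_1^+e^{-d_1}+x_2^+e^{-d_2}\big). \tag{3}$$

*Proof.* The function $u-\mu$ is a positive combination of $\sinh t$, $\sinh(\ell-t)$ and $\sinh\frac t2\sinh\frac{\ell-t}2$. Each has logarithmic derivative in $[-\coth(\ell-t),\coth t]$. This interval contains zero, and has midpoint $(\log\sigma)'$ and half-width $\sigma^{-2}$. That gives (a). For (b), use $\mu\le\sum_k x_k^+e^{-d_k}$ and $\sigma^2\le1-e^{-2d_i}$. □

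*A chi-square bound.* Make $k\le R+1$ adaptive trials. Let $z$ be their standardized values and $\Sigma$ the correlation matrix of the chosen locations. For a deterministic plan, the density of $z$ is the Gaussian density with this $\Sigma$.

The quantity $\chi^2=z^\top\Sigma^{-1}z$ is the sum of the squared innovations, so it is chi-square with $k$ degrees of freedom. It dominates the same form for any subset of the trials. For two trials of correlation $\rho$ this gives the first inequality below, and the second is Chernoff's bound:

$$\chi^2\ge z_1^2+\frac{(z_2-\rho z_1)^2}{1-\rho^2},\qquad \Pr(\chi\ge r)\le2(1+r^2)^{k/2}e^{-r^2/2}. \tag{4}$$

For $u/2\le v\le u$ and $\chi\ge v$ we have $\chi-v\le(\chi^2-v^2)/u$. Integrating the tail bound gives

$$\mathbb E\big[\Gamma(\chi-v);\ \chi^2\ge v^2+r\big]\le u^{Ck}e^{-r/3}\Psi(v),\qquad r\ge0. \tag{5}$$

*Forgetting.* Put

$$m_\rho(x,y)=\frac1{\sqrt{1-\rho^2}}\exp\frac{2\rho xy-\rho^2(x^2+y^2)}{2(1-\rho^2)}\;\le\;\frac{e^{x^2/2}}{\sqrt{1-\rho^2}}.$$

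Let $[s,s']$ lie in a bracket, at distances $d_1,d_2$ from its ends. By the Markov property, the conditional law of the path on $[s,s']$ has density

$$m_{e^{-d_1}}(x_1,X_s)\,m_{e^{-d_2}}(x_2,X_{s'})\big/m_{e^{-\ell}}(x_1,x_2) \tag{6}$$

with respect to the stationary law. Call the interval *fresh* if $(1+|x_i|)e^{-d_i}=o(1/u)$ for both ends. The density is then $1+o(1)$ on $\{|X_s|,|X_{s'}|\le3u\}$, and the complement of this event has probability at most $e^{-4u^2}$ under both laws.

## 5 The reach of a trial

A *cell* is a unit interval with integer ends. A value is *high* if its absolute value exceeds $R^2$. Put $\delta=u^{-60}$. An interval is *thick* if, within distance one of it, the set $\{X\ge u+\delta\}$ has measure at least $\delta$. Finally let

$$\bar g=\int_0^\infty g(u+s/u)e^{-s}\,ds,$$

which lies between two positive constants. The next lemma is proved in Appendix B.

**Lemma 2 (Peaks).** Let $J$ have length between $1$ and $2R$. Under the stationary law:

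(a) $\Pr(\max_JX\ge u)\sim|J|p$, and $\mathbb E\,g(\max_{[0,1]}X)\sim p\bar g$.

(b) $\Pr(\max_JX\ge u-\delta,\ J\text{ not thick})\le Cu^{-14}|J|p$.

(c) If $J$ lies within $(1-\varepsilon)R$ of $0$, then $\Pr(\max_JX\ge u,\ X_0<R^2)\le e^{-u^\varepsilon}p$.

(d) A cell contains a high value with probability at most $e^{-R^4/3}$. The probability that it contains a value at least $u$, with a high value at distance between $R$ and $4R$ from it, is at most $e^{-R^3}p$.

A *run* is a policy with a stopping time $T'$ of finite mean, such that all values before the last lie in $[-2u,2u]$.

**Lemma 3 (Rare cells).** For each cell $I$, let $E_I$ be an event of stationary probability at most $q$, determined by the path within $4R$ of $I$. In a run, the expected number of cells within $8R$ of a trial for which $E_I$ occurs is at most $CR(q+e^{-4u^2})\,\mathbb ET'$.

*Proof.* Just before the first trial within $8R$ of $I$, the $4R$-neighborhood of $I$ is fresh. Each trial is the first such trial for at most $CR$ cells. □

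**Lemma 4 (Coverage).** In a run, let $M$ be the best value and $\mathcal C$ the number of cells within $(1+\varepsilon)R$ of a trial. Then

$$\mathbb E\,g(\min\{M,u+1\})\le(1+o(1))\,p\bar g\,\mathbb E\mathcal C+o(p)\,\mathbb ET'.$$

*Proof.* Bound the payoff by the sum of $g(\min\{\max_IX,u+1\})$ over the covered cells $I$. Each term is at most $Cu$. Consider the state just before $I$ is first covered. If no high observation lies within $4R$ of $I$, then $I$ is fresh, and its term has conditional mean at most $(1+o(1))p\bar g$. Otherwise the term vanishes unless the second event of Lemma 2(d) occurs, and Lemma 3 bounds the total of these terms. □

**Lemma 5 (Climbing).** There is a plan on an untouched line, with at most $(1+\eta)\log_2R$ trials, that continues past its first trial only if the value lies in $[R^2,u/2]$. Its expected payoff on that event is at least $(2-\varepsilon)Rp\bar g$.

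*Proof.* Start the path at $y$, follow it in one direction, and let $\zeta$ be the distance at which it first reaches $u$. Weighting by the martingale $e^{(X_t^2-y^2)/2-t}$ reverses the drift. Under the new law $\tilde P$ we have $X_t=e^t(y+W_{1-e^{-2t}})$ for a Brownian motion $W$. For an event $E\subset\{\zeta<\infty\}$ determined by the path up to $\zeta$,

$$\phi(y)\Pr\nolimits_y(E)=\phi(u)\,\tilde{\mathbb E}_y[e^\zeta;E]. \tag{7}$$

A *move with margin $m$* from the value $y$ advances by $\log(u/(y+m))$. It uses Brownian time at most $\min\{1,2(u-y)/u\}$. If $|W|<m$ throughout, the path stays below $u$ and lands within $2um/y$ of $u$. The climb is abandoned if a move lands elsewhere.

From the first value $y\in[R^2,u/2]$, move with margin $R$. With $\tilde P$-probability $1-o(1)$ this lands above $3u/4$, and $e^\zeta\ge u/(y+R)$.

Now fix $\beta>1/2$ with $1/\log_2(1/\beta)<1+\eta/2$. From a value $u-n/u$, move with margin $n^\beta/(4u)$. This replaces $n$ by at most $n^\beta$, except with probability $4\exp(-n^{2\beta-1}/64)$. Stop when $n\le n_0$. Since initially $n\le u^2$, this takes at most $(1+\eta/2)\log_2R+C$ moves. The values of $n$ at least halve each time, so the failure probabilities have an arbitrarily small sum if $n_0$ is a large constant.

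Rescale distance by $u^2$ and height by $u$. Under $\tilde P$ the path converges to $\sqrt2W_s+s$, so with high probability it reaches $u$ within a further distance $n_1/u^2$, for a large constant $n_1$. After $\zeta$, under the original law, it converges to $\sqrt2W_s-s$, whose maximum is standard exponential. Finish with $n_2$ equally spaced trials over a distance $2n_1/u^2$. For large constants $n_1$ and $n_2$, their expected payoff given the path up to $\zeta$ is at least $(1-\varepsilon/10)\bar g$. Here (1) supplies uniform integrability.

By (7), one side earns at least

$$(1-\varepsilon/4)\,\bar g\,\phi(u)\int_{R^2}^{u/2}\frac{u\,dy}{y+R}\;\sim\;(1-\varepsilon/4)Rp\bar g .$$

The plan makes the first move on both sides. It continues on the right if the value there exceeds $3u/4$, and otherwise on the left. Given $y$ the sides are independent, and the right value exceeds $3u/4$ with probability $o(1)$. So the two contributions add. □

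*Proof of Theorem 1.* Take $g=\mathbf 1\{x\ge u\}$, so that $\bar g=1$. Repeat the plan of Lemma 5 on untouched lines. A round has expected length $1+o(1)$ and succeeds with probability at least $(2-\varepsilon)Rp$. Wald's identity gives the upper bound.

For the lower bound we may assume $\mathbb ET\le1/\psi$. Stop at the first value outside $[-2u,u)$. By Lemma 3, that value is below $-2u$ with probability $o(1)$. Each trial covers at most $2(1+\varepsilon)R+2$ cells, so Lemma 4 gives $1-o(1)\le(2+2\varepsilon+o(1))pR\,\mathbb ET$. □

## 6 Lookahead finishes what it starts

A rule that replans could in principle postpone a promising lead indefinitely. This section rules that out for every depth $h\le R$. Put

$$\bar p(S)=\sup\{\Psi(a(t)):\sigma(t)\ge\delta/u\}\;\ge\;\psi .$$

**Lemma 6 (One more trial).** If all observations are below $u$, then $\Delta(S)\ge c2^{-h}\psi$ and $\Delta(S)\ge u^{-Ch}\bar p(S)$.

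*Proof.* Fix any plan with $h-1$ trials. With probability at least $2^{1-h}$ they all fall below $u$, and an added trial on an untouched line then earns at least $c\psi$. This gives the first bound.

For the second, choose $s_1$ with $\sigma(s_1)\ge\delta/u$, barrier $v\le u$, and $\Psi(v)\ge\bar p/2$. Take points $s_1,\dots,s_h$ at clock spacing $2u^{-2}$. By Lemma 1(a), consecutive barriers differ by at most $C/u$. Hence the event that $Z_{s_i}-a(s_i)\in[-u^{-3},0)$ for every $i$ has probability at least $u^{-Ch}\Psi(v)$.

Given these $h$ values, the plan's trials all fall below $u$ with probability at least $2^{1-h}$. Some $s_i$ is at clock distance at least $u^{-2}$ from all of them. So for one fixed $i$, the following event has probability at least $u^{-Ch}\Psi(v)$: all the trials fail, $s_i$ is isolated in this sense, and $Z_{s_i}-a(s_i)\in[-u^{-3},0)$.

Given only the plan's observations, an isolated $Z_{s_i}$ is Gaussian with standard deviation at least $c/u$. Shifting the target interval up by $2u^{-3}$ changes its density by a bounded factor, except beyond $3u$ standard deviations. That exception has probability at most $e^{-4u^2}$. Therefore, with probability at least $u^{-Ch}\Psi(v)$, the plan earns nothing while $Z_{s_i}\ge a(s_i)+u^{-3}$. An added trial at $s_i$ then earns at least $\delta u^{-3}/2$. □

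Fix a depth-$h$ rule, started from any state with all values below $u$, and a stopping time $T'\le T$. The overshoot above $u$ at time $T$ is stochastically smaller than a half-normal variable. Any $h$ further trials add at most $\chi$ to it. Since $\Gamma(s)\le ue^{2s}$ and $\mathbb Ee^{4\chi}\le Ce^{4\sqrt h}$, the payoff after $T'$ trials and any $h$ more has second moment at most $u^3$. Summing the gains along the run gives

$$\mathbb E\sum_{j<T'}\big(\Delta(S_j)-e^{-u^2}\big)\;\le\;\mathbb E\,V_{h-1}(S_{T'})\;\le\;u^{3/2}. \tag{8}$$

With Lemma 6 this yields

$$\mathbb ET\le u^3/\psi,\qquad \mathbb E\sum_{j<T}\bar p(S_j)\le u^{Ch}. \tag{9}$$

Call a state with all values below $u$ *calm* if $\bar p(S)\le u^{C_0h}\psi$. Fix $C_0$ so large that, by (9), the expected number of states before $T$ that are not calm is at most $u^{-3}/\psi$. In a calm state every point exceeds $u+\delta$ with probability at most $u^{C_0h}\psi$, including the points with $\sigma<\delta/u$. Markov's inequality gives

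$$\Pr(J\text{ thick}\mid S)\le(|J|+2)\,u^{C_0h}\psi/\delta . \tag{10}$$

Let $T_0$ be the first $j$ such that either trial $j$ falls outside $[-2u,u)$, or $S_j$ is calm and contains a value at least $u-\delta$. Put $N=\mathbb ET_0$. A calm state $S_j$ with $j<T_0$ is *quiet*.

In a quiet state, $\sigma<\delta/u$ forces $a>u$. So the lowest barrier $v_0$ satisfies

$$u/2\le v_0\le u,\qquad \Psi(v_0)\le u^{C_0h}\psi, \tag{11}$$

and (5) gives $V_h(S)\le u^{Ch}\psi$.

**Lemma 7 (Most states are quiet).** We have $N\sim\mathbb ET\ge c/(pR)$. The expected number of trials up to $T_0$ made from states that are not quiet is at most $u^{-1/2}N$.

*Proof.* Suppose $T_0$ occurs at a calm state containing a value at least $u-\delta$. By (10), the cell of that value is not thick with conditional probability at least $1/2$. Lemmas 2(b) and 3, with (9), bound the probability of this case by $CRu^{-9}$. By Lemma 3, a value below $-2u$ is less likely still.

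Restarting (9) at time $T_0$ gives $\mathbb ET-N\le u^{-4}/\psi$. Both claims now follow from Theorem 1 and the choice of $C_0$. □

**Lemma 8 (Completion).** Suppose some trials $j\le T_0$ are *marked*, before their values are seen, each with an interval $J_j$ in its bracket of length at least one. Assume that for each marked trial:

- the state is quiet;
- its location $t_j$ is at least $R/2$ from all earlier observations, and none within $6R$ is high;
- $J_j$ lies within $(1-\varepsilon)R$ of $t_j$, and at least $(1+\varepsilon)R$ from all earlier observations.

Then $p\,\mathbb E\sum_j|J_j|\le1+o(1)$.

*Proof.* Let $G_j$ be the event that trial $j$ is marked, $X_{t_j}\ge R^2$, and $J_j$ is thick. The unit neighborhood of $J_j$ is fresh. On the convex hull of $J_j$ and $t_j$, the density (6) is at most $Ce^{R^4}$ outside an event of probability $e^{-4u^2}$. So Lemma 2(a)–(c) gives $G_j$ conditional probability at least $(1-o(1))p|J_j|$ at a marked trial.

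If a later trial is marked, a later state is calm. Apply (10) at the first such state. The conditional probability that $G_j$ occurs and $j$ is not the last marked trial is then at most

$$\Psi(R^2-1)\cdot CR\,u^{C_0h}\psi/\delta\;\le\;e^{-R^3}\psi.$$

There is only one last marked trial. Hence $\sum_j\Pr(G_j)\le1+e^{-R^3}\psi N=1+o(1)$. □

## 7 Deep lookahead is optimal

*Proof of the second case of (2).* From a quiet state, consider a trial on an untouched line. If its value lies in $[R^2,u/2]$, follow Lemma 5. Otherwise follow a nearly optimal plan with $h-1$ trials for the original state. This shows

$$\Delta(S)\ge(2-\varepsilon)Rp\bar g-\Psi(R^2)V_{h-1}(S)=(2-\varepsilon-o(1))Rp\bar g .$$

By (8) and Lemma 7,

$$\mathbb EV_{h-1}(S_{T_0})\ge(2-\varepsilon-o(1))Rp\bar gN.$$

Append to the run $h-1$ nearly optimal trials, stopping early at any value outside $[-2u,u+1]$. By Lemma 3 and (9), such a value occurs with probability at most $e^{-u/2}$. By the second-moment bound above (8), it contributes $o(1)$ to the expected payoff. The appended trials cover only $O(hR)$ cells. Lemma 4 therefore shows that the first $T_0$ trials cover at least $(2-2\varepsilon)RN$ cells on average.

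A trial covers at most $(2+2\varepsilon)R+2$ new cells, and at most $d+1$ if it is at distance $d$ from an earlier trial. So, on average, at most $5\sqrt\varepsilon N$ trials are within $(2-\sqrt\varepsilon)R$ of an earlier one.

Mark each of the others, provided its state is quiet and no high observation is within $6R$. These two conditions remove only $o(N)$ trials, by Lemmas 7, 2(d) and 3, since a cell with a high value removes a bounded number of such well-separated trials. Take

$$J_j=\big[t_j-(1-2\sqrt\varepsilon)R,\ t_j+(1-2\sqrt\varepsilon)R\big].$$

Lemma 8 gives $2pRN\le1+O(\sqrt\varepsilon)$ for small $\varepsilon$. Let $\varepsilon\downarrow0$ and use Theorem 1. □

## 8 What a short plan can find

From now on $2^h\le R^{1-\eta}$. We use the following notation.

- $L$ denotes a factor $\exp(C\log^2R)$, with $C$ changing from line to line.
- $\omega=u^{-\varepsilon2^{-h}}\le\exp(-\varepsilon R^\eta)$, so that $L\omega=o(1/L)$.
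- A quantity is *negligible* if it is at most $e^{-cR^2}\psi$. It remains so after multiplication by $u^{Ch}$.
- $\alpha_k=1-2^{1-k}$. For $h\ge2$ we have $u^{2\alpha_{h-1}}\le\omega u^{2\alpha_h}$.

The last inequality says that, below the critical depth, losing a single trial costs almost everything. Appendix A proves the estimates that make this precise.

**Lemma 9 (Short plans).** Consider plans with $1\le k\le h$ trials on one standard OU line $Z$, starting at $0$.

(a) For $v\ge0$ and $0\le\ell\le1$, some plan confined to $[0,\ell]$ finds a value at least $v$, and has $Z_0\ge v/e$, with probability at least $c^k(1+v^2\ell)^{\alpha_k}\Psi(v)$.

(b) Let $u/2\le v\le u$, and let a trial pay $g(u+Z-v)$. The expected best payoff of any plan is at most $Lu^{2\alpha_k}\Psi(v)$.

(c) In the same setting with $k=h$, the expected best payoff among trials outside $[-\varepsilon R/2,\varepsilon R/2]$ is at most $L\omega u^{2\alpha_h}\Psi(v)$. The same bound holds for the expected payoff on $\{Z_0<\sqrt u\}$.

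Let $A$ be the value of $h$ trials on one untouched line. By (a), at level $u+1/u$, and by (b),

$$u^{2\alpha_h}\psi/L\le A\le Lu^{2\alpha_h}\psi.$$

**Lemma 10 (One side is enough).** Some plan $\pi^+$ with $h$ trials starts at $0$, stays in $[0,R]$, and has payoff $G$ satisfying

$$\mathbb E[G;X_0\ge\sqrt u]\ge(1-L\omega)A,\qquad \mathbb E[G;X_0\ge u/3]\ge A/L. \tag{12}$$

*Proof.* Let $\pi^+$ be optimal up to $e^{-u^2}$, for each first value, among plans confined to $[0,R]$. The second bound follows from Lemma 9(a).

For the first, take a nearly optimal unrestricted plan. By reflection, we may assume that its second trial is to the right of its first. The first trial and the trials on the left then number at most $h-1$. The two sides are independent given $X_0$, so by Lemma 9(b) the left trials earn at most $L\omega A$.

By Lemma 9(c), the trials beyond $R$ and the event $\{X_0<\sqrt u\}$ also earn at most $L\omega A$. Any observations beyond $R$ can be simulated from one trial at $R$. What remains is therefore attainable within $[0,R]$. □

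We also need the effect of a slightly lower barrier. Let $0\le u-v\le1/u$, and feed a plan the values $(v/u)Z$ in place of $Z$. On $\{\chi\le2u\}$, this multiplies the density of its observations by at least $1-Cu(u-v)$. Moreover $g(u+(v/u)Z-v)\le g(Z)$. By (5), it follows that $h$ trials against the barrier $v$ earn at most

$$(1+Cu(u-v))A+\text{negligible}. \tag{13}$$

## 9 Step or flee: the moves of a shallow rule

Put $\Lambda=2^hR^2\le R^3$. The *window* of $t$ consists of the points of its bracket within clock distance $\Lambda$. Let $U(t)$ be the value of $h$ trials that start at $t$, stay in the window, and pay $g(u+Z-a)$. The next lemma shows that gains are local, however complicated the rest of the state is.

**Lemma 11 (Local gains).** Let $S$ be quiet. The following hold up to negligible errors.

(a) $\Delta(S,t)\le U(t)$.

(b) Suppose $a\ge u-e^{-R^2}$ on the window and $a(t)\ge u$. Then

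$$\Delta(S,t)\le\Delta(S)-c2^{-h}\min\{1,u(a(t)-u)\}\,\psi.$$

(c) Suppose $a\ge v$ within clock distance $R$ of $t$, where $u/2\le v\le u$. Let $G$ be the payoff of a plan with $h$ trials starting at $t$. Let $H\subset\{Z_t\ge\sqrt u/2\}$ be an event determined by $Z_t$. Then

$$\Delta(S,t)\ge\mathbb E[G;H]-L\omega u^{2\alpha_h}\Psi(v).$$

*Proof.* Fix a deterministic plan with $h$ trials starting at $t$. Call its first trial *near*. Call trial $j$ near if it lies in the same bracket, within clock distance $2^{h-j}R^2$ of the convex hull of the earlier near trials. All near trials lie in the window. After trial $j$, the hull grows by at most $(2^{h-j}-1)R^2$. So every other trial ends up at clock distance at least $R^2$ from the final hull.

Now answer the near trials from an independent standard OU line $Z'$. In both experiments the density of the answers is a product of Markov transition densities in spatial order. The ratio of the two densities consists of at most three factors $m_\rho^{\pm1}$ with $\rho\le e^{-R^2}$. It equals $1+O(u^2e^{-R^2})$ when all answers are at most $2u$ in absolute value.

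By (5) and (11), the substitution changes by a negligible amount the expectation of any payoff that is bounded by $\Gamma(\chi-v_0)\mathbf 1\{\chi\ge v_0\}$ in each experiment.

(a) After the substitution, the near trials earn at most $U(t)$. The other trials number at most $h-1$, and $Z'$ is only randomization for them. They earn at most $V_{h-1}(S)$.

(b) Let $G$ be the plan's payoff and $G^+=\max\{G,g(Z_t)\}$. Make the substitution, and also scale $Z'$ as in (13), with $v=u-e^{-R^2}$. This lowers $\mathbb EG^+$ by at most a negligible amount.

The searcher can carry out the modified experiment, by making the near trials on an untouched line. Her actual payoff is then at least $G^+$. Hence $\mathbb EG^+\le V_h(S)$, up to a negligible error.

Return to the original experiment and fix $0\le s\le1/u$. If $u+s\le Z_t<a(t)+s$, the first value is below $u+s$. All later values are also below $u+s$ with probability at least $2^{1-h}$. Therefore

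$$\mathbb EG^+-\mathbb EG\ge2^{1-h}\int_{[0,1/u]}\big(\Psi(u+s)-\Psi(a(t)+s)\big)\,dg(u+s).$$

By (1), the measure $dg$ gives this range mass at least one. This proves (b).

(c) Try $t$. On $H$, follow the given plan. Otherwise ignore the value and follow a nearly optimal plan $\pi$ with $h-1$ trials for $S$. It suffices to bound the payoff of $\pi$ on $H$, and there is nothing to bound if $h=1$.

By Lemma 9(b), its trials within clock distance $R$ of $t$ earn at most $L\omega u^{2\alpha_h}\Psi(v)$. Any other trial has correlation at most $1/u$ with $Z_t$. If such a trial pays anything on $H$, then (4) gives $\chi^2\ge v_0^2+u/8$. By (5), this contribution is negligible. □

Call a value $x$ *odd* if $|x|>\log R$ or $0<x<e^{-\log^2R}$. High values are odd. An *open side* is a positive observation that is not odd, together with an adjacent bracket of length at least $6R$. Fix $K\ge20$.

**Proposition 1 (Step or flee).** Suppose a depth-$h$ rule, with $2^h\le R^{1-\eta}$, chooses $t$ in a quiet state.

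(a) The point $t$ is at least $e^{-3\Lambda}$ from every observation.

(b) If no high observation is within $4\Lambda$, then $t$ is at least $(1-\varepsilon)R$ from every observation.

(c) If no odd observation is within $4\Lambda$, and the bracket of $t$ has length at least $8R$, then one of the following holds.

- *Step:* $t$ lies on an open side, at distance between $(1-\varepsilon)R$ and $(1+\varepsilon)R$ from its observation.
- *Flight:* the state has no open side, and $t$ is at least $KR$ from every observation.

*Proof.* (a) At distance $d$ from an observation, $a(t)\ge\delta/\sqrt{2d}$. If $d<e^{-3\Lambda}$, Lemma 1(a) gives $a\ge2u$ on the whole window. Lemma 11(b) then excludes $t$.

(b) Suppose $t$ is within $(1-\varepsilon)R$ of an end of its bracket. Let $D$ be the whole bracket if its length is at most $3\Lambda$, and otherwise the part within $2\Lambda$ of that end. Then $D$ contains the window of $t$. Each end is either not high or at least $\Lambda$ from $D$. Put $v=\min\{u,\inf_Da\}$.

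By (3), $a\ge u+u^{\varepsilon-1}/4$ within clock distance $\varepsilon R/2$ of $t$. By (5), trials there earn a negligible amount. Lemmas 9(c) and 11(a) give

$$\Delta(S,t)\le L\omega u^{2\alpha_h}\Psi(v).$$

We exclude $t$ by finding a location with gain at least $u^{2\alpha_h}\Psi(v)/L$. If $\Psi(v)\le2\psi$, an untouched line will do, by (12) and Lemma 11(c).

Otherwise $v\le u-c/u$. Let $t^*$ minimize $a$ on $D$. By (3), its distance to the nearer end is $R+O(\log R)$. So $D$ contains all points within clock distance $R$ of $t^*$. Within distance one of $t^*$, the formulas of Section 4 give

$$\sigma\ge\tfrac12,\qquad |\mu'|\le R^C/u,\qquad |\sigma'|\le R^C/u^2.$$

Hence $a\le v+1/u$ on an interval of length $R^{-C}$ starting at $t^*$. A standardized value $v+3/u$ there pays at least one. Lemma 9(a) at this level, with Lemma 11(c), gives the required gain.

(c) First we show that any open side offers a gain of at least $(1+1/L)A$. Let its value be $x$. Place a trial at the point $s$ of that side whose correlation with the observation is $\rho=x/(2u)$, and run $\pi^+$ outward on the unstandardized values.

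The plan stays at least $3R$ from the other end. So the last two factors of (6) are $1+O(1/u)$, outside an event whose contribution is negligible by (5). For $\sqrt u\le y\le2u$, the first factor satisfies

$$\log m_\rho(x,y)\ge\frac{x^2}{2u}\Big(y-\frac{x^2+y^2}{4u}\Big)\ge\frac{x^2y}{8u}.$$

Values $y>2u$ contribute a negligible amount. By (12), the plan's payoff on $\{X_s\ge\sqrt u\}$ has mean at least $(1-L\omega+x^2/L)A$. By (3), the barrier is at least $u-C\log^2R/u$ within clock distance $R$ of $s$. The error in Lemma 11(c) is thus at most $L\omega A$. Since $x^2\ge1/L$, the claim follows.

If $t$ is within $(1+\varepsilon)R$ of a positive end of its bracket, it is a step, by (b). Suppose it is not. Then (3) gives $a\ge u-C\log^2R/u$ on its window, and $a\ge u-Cu^{-1-\varepsilon/2}\log R$ within clock distance $\varepsilon R/2$. By (13) and Lemmas 9(c) and 11(a),

$$\Delta(S,t)\le(1+L\omega)A.$$

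So the rule can choose $t$ only if there is no open side.

In that case each end of the bracket is either nonpositive or more than $4\Lambda$ from $t$. By (3), $a\ge u-e^{-R^2}$ on the window. If $t$ were within $KR$ of an end, (3) would also give $a(t)\ge u+u^{1-2K}/3$. Lemma 11(b) excludes this. □

## 10 Two steps for every flight

*Proof of the first case of (2).* We count trials up to $T_0$. Call a trial *ordinary* if its state is quiet and no odd observation lies within $4\Lambda$. Call it *exceptional* otherwise.

*Exceptional trials are rare.* Lemma 7 handles the states that are not quiet. By Lemmas 2(d) and 3, the expected number of cells holding a high observation is at most $CRe^{-R^4/3}N$. By Proposition 1(a), at most $C\Lambda e^{3\Lambda}$ trials from quiet states lie within $4\Lambda$ of each. Since $\Lambda\le R^3$, these two groups together have expected size at most $u^{-1/3}N$.

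By Proposition 1(b), every remaining trial is at least $(1-\varepsilon)R$ from all earlier observations. Its conditional law is normal with mean $o(1)$ and variance $1-o(1)$, so its value is odd with probability at most $e^{-\frac13\log^2R}$. Each odd observation has at most $C\Lambda$ such trials within $4\Lambda$. The expected number of exceptional trials is therefore at most

$$C\Lambda\big(u^{-1/3}+e^{-\frac13\log^2R}\big)N=o(N).$$

*Short brackets are rarely used.* An ordinary trial that is neither a step nor a flight lies in a bracket of length between $1.8R$ and $8R$. Call such a bracket *short*. A maximal short bracket hosts at most nine ordinary trials in all. It is created either by an exceptional trial or as the outer part of a step.

Trace it back through outer parts of steps, until reaching a bounded bracket created by an exceptional trial or by a flight. Distinct maximal short brackets give disjoint chains. A chain starting from a flight begins at length at least $KR$, and each step removes at most $1.1R$. It therefore contains at least $K/2$ steps, and there are at most $2T_0/K$ such chains. An exceptional trial starts at most two chains.

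Let $N_f$ and $N_s$ be the expected numbers of ordinary flights and steps. We have shown that

$$N_f+N_s=\big(1-O(1/K)-o(1)\big)N, \tag{14}$$

where the implied constants are now absolute.

*Open sides balance.* A flight starts with no open sides, and creates two with probability $\frac12+o(1)$. A step closes one, and creates one with probability $\frac12+o(1)$. It leaves the far end of its bracket unaffected, because the outer part still has length at least $6R$. Any other trial changes the count by at most two.

Steps never raise the count. Looking back to the last flight, the final count is therefore at most two plus twice the number of other trials. Taking expectations of the increments gives

$$N_f-\tfrac12N_s=\big(O(1/K)+o(1)\big)N. \tag{15}$$

By (14) and (15), $N_f/N$ and $N_s/N$ are within $O(1/K)+o(1)$ of $1/3$ and $2/3$.

*Surveyed ground determines the time.* Any trial covers at most $2(1+\varepsilon)R+2$ new cells, and a step at most $(1+\varepsilon)R+1$. The proof of Lemma 7 shows $\Pr(T_0=T)\to1$. Lemma 4, applied to this run with the indicator payoff, gives

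$$1-o(1)\le pR\big[(1+\varepsilon)(2N_f+N_s)+(O(1/K)+o(1))N\big].$$

For the reverse bound, mark all ordinary flights and steps. For a flight, let $J_j$ consist of the points within $(1-\varepsilon)R$ of it. For a step, let $J_j$ consist of the points between $2\varepsilon R$ and $(1-\varepsilon)R$ beyond it. Lemma 8 gives

$$pR\big[(2-2\varepsilon)N_f+(1-3\varepsilon)N_s\big]\le1+o(1).$$

Let $u\to\infty$, and then $K\to\infty$ and $\varepsilon\downarrow0$. We obtain $\frac43pRN\to1$. By Lemma 7 and Theorem 1, $\mathbb ET/T^*(u)\to3/2$. □

## 11 The rules in business terms

In this model, a firm trying to displace a very strong incumbent should judge a trial by how much unexplored ground it surveys. A mildly good result is a poor reason to stay in the neighborhood. The policy of Theorem 1 leaves for fresh ground after every unremarkable result. After a remarkable one it closes in, deliberately falling short of the estimated peak each time.

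A short planning horizon hides the value of surveying, because most of what a trial reveals cannot be collected before the horizon ends. Solving the short problem exactly does not correct this. A horizon long enough to complete a climb does correct it.

## 12 Discussion

The median rule that Cotton (2026) finds at two and three shots is, in the sense of Proposition 1, the behaviour of every shallow rule in our setting. It is also the source of their loss. The factor $3/2$ depends neither on the depth nor on the payoff within the class (1). It comes from the two sides of a line and from the chance one half of landing above the median.

The critical depth grows very slowly. A successful search takes $n=e^{u^2/2+O(\log u)}$ trials, so the threshold is asymptotic to $\log_2\log\log n$. No fixed horizon is enough, yet a minute fraction of the full horizon is. The error terms also vanish slowly, and Theorem 2 should not be read as a numerical prediction for small budgets. It compares numbers of trials and says nothing directly about ratios of revenue.

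Several cases remain open. We do not treat depths inside the window $(1\pm\eta)\log_2\log u$, or above $\log u$. Our planner is paid for evaluated points, so the knowledge-gradient variant with an unevaluated final recommendation is not covered. Finally, the argument uses the Markov property on the line. On smoother landscapes or in higher dimensions, both the constant and the critical depth may differ.

## A Proof of the short-plan estimates

Fix a level $v$ and a first value $y\in(0,v)$. Each side of the first trial is a ray. Write the correlation at distance $t$ as $e^{-t}=\tanh\xi$. The clock is then $\tau=-\log\sinh\xi$, so $|d\tau/d\xi|=\coth\xi$. The barrier for level $v$ is

$$v\cosh\xi-y\sinh\xi=w\cosh(\xi-\xi_0),\qquad w=\sqrt{v^2-y^2},\quad\tanh\xi_0=y/v. \tag{16}$$

We use the relations

$$\phi(y)\Psi(w)\asymp\frac{1+v}{1+w}\Psi(v),\qquad |dy|=\frac wy\,dw,\qquad 2\alpha_{k+1}=1+\alpha_k. \tag{17}$$

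**Lower bound.** We prove Lemma 9(a) by induction. The first trial alone suffices if $k=1$ or $v^2\ell\le8$.

Otherwise suppose $y\ge ve^{-\ell}$ and $w\ge1$. The range $\xi_0\le\xi\le\xi_0+1/w$ lies in $[0,\ell]$, has clock length at least $1/w$, and has barrier at most $w+1/w$. By induction, $k$ further trials succeed there with probability at least a constant times $c^kw^{\alpha_k}\Psi(w)$. By (17), the total probability is at least a constant times

$$c^k\,\Psi(v)\int_1^{v\sqrt{1-e^{-2\ell}}}w^{\alpha_k}\,dw .$$

This is the claim for $k+1$.

**Upper bound.** Let $B_k(v,\ell)$ be the largest probability that $k$ trials find a value at least $v$ inside a given interval of length $\ell\le\infty$. We claim that, for $0\le v\le2u$ and $k\le h$,

$$B_k(v,\ell)\le R^{Ck}\big(1+v^2\min\{\ell,1\}\big)^{\alpha_k}\Psi(v). \tag{18}$$

The case $k=1$ is trivial, and (4) covers $v\le R^2$. Assume (18) for $k$, and let $v>R^2$. Trials outside the interval can be simulated from trials at its ends, so we may take the first trial inside it.

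Let $F(y)$ be the best probability that $k$ further trials find level $v$ on one side. For $y\le0$ the barrier is at least $v$, so $F(y)\le B_k(v,\infty)$.

For $0<y<v$, the barrier (16) exceeds $\sqrt{w^2+R^2}$ outside the range $|\xi-\xi_0|\le R/w$. By (4), success outside that range has probability at most $\Psi(w)$. If $R/w\le\xi_0/2$, the range has clock length at most

$$(2R/w)\coth(\xi_0/2)\le4Rv/(wy).$$

If $R/w>\xi_0/2$, then $4Rv/(wy)\ge1$. In both cases the induction hypothesis gives

$$F(y)\le C'R\cdot R^{Ck}(1+wv/y)^{\alpha_k}\Psi(w).$$

By (17), and up to a fixed power of $R$ times $R^{Ck}\Psi(v)$, the integral of $\phi F$ is bounded as follows.

- Over $y\le Y$, where $1\le Y\le v/2$, it is at most $v^{2\alpha_k}Y^{1-\alpha_k}$. Here we use $1/(1-\alpha_k)\le R$.
- Over $y\ge v/2$ with $w\le w_1$, it is at most $(1+w_1)^{1+\alpha_k}$.

The first trial itself contributes $\Psi(v)$, and the two sides contribute at most twice the integral. For $\ell\ge1/2$, take $Y=v/2$ and $w_1=v$.

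For $\ell<1/2$, put $y_\ell=ve^{-\ell}-R\sqrt{2\ell}$, which is at least $v/2$. By (4), success inside the interval after a first value $y<y_\ell$ forces $\chi^2\ge v^2+R^2$. This has probability at most $\Psi(v)$. For $y\ge y_\ell$ we have $w^2\le C'R(1+v^2\ell)$, and the second bound applies. This proves (18) for $k+1$.

**Payoffs.** Note that $R^{Ch}\le L$. Integrate (18), at the levels $v+s\le2u$, against $dg(u+s)$. By (1), $\int\Psi(v+s)\,dg(u+s)\le C\Psi(v)$. Higher levels are controlled by (5). This proves Lemma 9(b).

Part (c) is trivial for $h=1$. For $h\ge2$, take $k=h-1$ and $Y=u^{1-\varepsilon/4}\ge\sqrt u$ in the first bound above, and integrate over levels in the same way. The event $\{Z_0\le Y\}$ earns at most

$$Lu^{2\alpha_h}(Y/u)^{2^{2-h}}\Psi(v)=L\omega u^{2\alpha_h}\Psi(v).$$

If $Z_0>Y$ and a trial beyond distance $\varepsilon R/2$ reaches $v$, then (4) gives $\chi^2\ge v^2+u$. By (5), this case contributes less. □

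## B Proof of the peak estimates

(a) Pickands (1969) proves that, for the covariance $e^{-|t|}$ and fixed $b>0$,

$$\Pr\Big(\max_{[0,b]}X\ge v\Big)\sim bv^2\Psi(v)\qquad(v\to\infty).$$

Integrating against $dg(v)$, and using (1), gives the second claim. Monotonicity gives the first claim uniformly over bounded lengths, and subadditivity gives the upper bound for longer $J$.

For the lower bound, cut $J$ into blocks of a large fixed length separated by unit gaps. Given the path up to the end of one block, with end value at most $2u$, the mean on any later block is at most $2u/e$. So two given blocks both reach $u$ with probability at most $Cpe^{-cu^2}+\Psi(2u)$. There are $O(R^2)$ pairs, and Bonferroni's inequality completes the proof.

(b) Start at the first point of $J$ with value $x\ge u-\delta$. At distance $s$ beyond it, the path equals $e^{-s}(x+W_{e^{2s}-1})$. For $s\le\sqrt\delta$, it is at least $u+\delta$ whenever $W\ge3u\sqrt\delta$.

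By the reflection principle, $W$ fails to reach this level by Brownian time $\sqrt\delta$ with probability at most $Cu\delta^{1/4}$. If it does reach it, the arcsine law shows that it spends less than $3\delta$ above the level, during the next $\sqrt\delta$, with probability at most $C\delta^{1/4}$. Multiply by $\Pr(\max_JX\ge u-\delta)\le C|J|p$.

(c) Consider the part of $J$ to the left of $0$. Given the path up to its first point with value at least $u$, the variable $X_0$ has mean at least $u^\varepsilon$ and variance at most one. This part therefore contributes at most $CRp\,\Psi(u^\varepsilon-R^2)$. The right part is the same, by reversibility.

(d) The first bound follows from Pickands' estimate. For the second, condition on the path in the cell. Its end values exceed $3u$ in absolute value with probability at most $e^{-4u^2}$. Otherwise, the conditional mean at distance at least $R$ is at most $3$ in absolute value. A high value within $4R$ then has conditional probability at most $e^{-R^4/3}$. □
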